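# Sharp PTF Testing Thresholds for Planted Star Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plant $n^{a+o(1)}$ disjoint equal stars, each with $(1+o(1))\sqrt{2rn\log n}$ leaves, in $G(n,1/2)$, where $0\le a<1/2$ and $r>0$ are fixed. For every fixed $\delta>0$, we find the exact value of $r$ at which the best advantage of a polynomial threshold test of degree $(\delta+o(1))\log n$ passes from zero to one. The lower bound allows arbitrary coefficients and assumes no symmetry. For a single star of suitable size just above $\sqrt{2n\log n}$, thresholding succeeds at degree $\frac12\log n$, while weak and strong separation both require degree $\Theta(\log n\,(\log\log n)^2)$. For arbitrary templates and degree $d\le\log n$, we also bound the advantage from both sides by powers of one statistic of the degree sequence, with losses exponential in $d$. Apart from classical facts, the proofs use only Grebennikov's influence bound for rational functions.

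## 1 Model, boundary, and main results

### 1.1 The boundary for star forests

Let $\Gamma=\Gamma_n$ be a simple graph with at most $n$ vertices and $m\ge1$ edges. The null law $\mathbb Q$ is $G(n,1/2)$. The planted law $\mathbb P$ is the union of $G(n,1/2)$ with a uniformly placed copy of $\Gamma$. The best advantage of a degree-$d$ polynomial threshold function (PTF) is

$$\mathrm{Adv}(d)=\sup_{\deg f\le d}|\mathbb P(f>0)-\mathbb Q(f>0)|.$$

Logarithms are natural. The note [1] proves $\mathrm{Adv}(d)\to0$ for $d\le c_\kappa\log n/\log\log n$ under the condition

$$2m\le n^{1-2\kappa},\qquad \max_v\deg_\Gamma(v)\le n^{1/2-\kappa},\tag{C}$$

with $0<\kappa<1/2$ fixed. It uses stars to show that some maximum-degree condition is needed, and leaves the exact boundary undetermined. We locate that boundary for forests of equal stars.

For $\delta>0$ and $u\ge0$, put

$$\Psi_\delta(u)=\begin{cases}u,&u\le2\delta,\\ \delta(1+2\theta+e^{-2\theta}),&u=2\delta\cosh^2\theta,\ \theta\ge0.\end{cases}$$

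This function is jointly continuous and strictly increasing in $u$, and $\Psi_{c\delta}(cu)=c\Psi_\delta(u)$. Define

$$\Phi(a,r,\delta)=\max_{0\le y\le\sqrt a}\Big\{2(a-y^2)+\Psi_\delta\big((\sqrt r+y)^2\big)\Big\}.$$

**Theorem 1.1** (Exact boundary). *Fix $0\le a<1/2$ and $r,\delta>0$. Let $\Gamma_n$ consist of $k=n^{a+o(1)}$ disjoint stars, each with $\Delta=(1+o(1))\sqrt{2rn\log n}$ leaves. If $d=(\delta+o(1))\log n$, then*

$$\mathrm{Adv}(d)\longrightarrow\begin{cases}0,&\Phi(a,r,\delta)<1,\\ 1,&\Phi(a,r,\delta)>1.\end{cases}$$

The equation $\Phi=1$ has a unique solution $r$. Section 8 shows that it equals the Ingster–Donoho–Jin boundary exactly when $\delta\ge\min\{1/2,1-2a\}$.

### 1.2 Thresholding versus separation

The usual low-degree criterion concerns

$$\mathrm{Sep}(D)=\sup_{\deg f\le D}\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\mathrm{Var}_{\mathbb P}f+\mathrm{Var}_{\mathbb Q}f}},$$

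where $f$ is nonconstant. *Weak separation* means $\mathrm{Sep}(D)=\Omega(1)$, and *strong separation* means $\mathrm{Sep}(D)\to\infty$.

**Theorem 1.2** (An unbounded gap). *Put $\mu_0=\sqrt{2\log n}$. Let $\Gamma_n$ be one star with $(\mu_0+s)\sqrt n$ leaves, where $s\to\infty$ and $s=o(\mu_0)$. Set $D^*=\log n\cdot\log^2(\mu_0/s)$.*

*(a) $\mathrm{Adv}(\lfloor\frac12\log n\rfloor)\to1$, and $\mathrm{Adv}(\lfloor\delta\log n\rfloor)\to0$ for every fixed $0<\delta<1/2$.*

*(b) For absolute constants $c,C>0$, we have $\mathrm{Sep}(\lfloor cD^*\rfloor)\to0$ and $\mathrm{Sep}(\lfloor CD^*\rfloor)\to\infty$.*

For $s\sim(\log n)^{1/4}$, this gives $D^*\asymp\log n\,(\log\log n)^2$. So in this model, for no constant $K$ does failure of weak separation at degree $Kd$ imply failure of PTFs at degree $d$.

### 1.3 Arbitrary templates

For a general template, define

$$\Sigma_d=\frac mn+\frac1{\sqrt n}\sum_v\left(\frac{\deg_\Gamma(v)}{\sqrt{dn}}\right)^d.$$

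**Theorem 1.3** (Degree-sequence criterion). *There is an absolute constant $C$ such that, for all large $n$, all templates, and $1\le d\le\log n$,*

$$1-C^d\,\Sigma_d^{-1/2}\le\mathrm{Adv}(d)\le C^d\,\Sigma_d^{1/80}.$$

For $d=o(\log n)$, the advantage therefore tends to zero if $\Sigma_d\le n^{-\Omega(1)}$ and to one if $\Sigma_d\ge n^{\Omega(1)}$. Under (C) we have $\Sigma_d\le3m/n$, so Theorem 1.1 of [1] extends to $d\le c\kappa\log n$, with $c$ absolute. Section 8 shows that the exponential factor in the upper bound is necessary.

### 1.4 Proof strategy

Losing a factor $C^d$ would change the boundary in Theorem 1.1, so its proof cannot use the regularity tree of [1]. We instead control the *relative* change of a polynomial, with losses polynomial in $d$. This handles the insertion of vertices whose degrees also occur often under the null.

Planted centres may have degrees that the null almost never produces. We reach those degrees by univariate extrapolation. Extrapolation requires averages, whereas the stability estimates control only typical values. A sorting argument bridges this gap using polylogarithmically many comparisons.

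### 1.5 Related work and scope

Yu, Zadik, and Zhang [2] show that star counts are optimal for constant-degree strong separation. Theorem 1.3 is a PTF counterpart at growing degree, and its reduction to stars follows their idea. Narang, Perkins, and Wee [3] find the statistical window for a planted star in a closely related model. They observe that star counts of degree $C\log n$ suffice for large $C$. Our results give the optimal constant in the present model, with a lower bound against all PTFs. The unrestricted boundary for sparse Gaussian mixtures is due to Ingster [4] and Donoho and Jin [5].

Diakonikolas, Kane, Liu, and Pittas [6] prove PTF lower bounds for non-Gaussian component analysis. They also construct distributions on which PTFs outperform separation. Buckser and Wein [7] ask whether strong separation captures known algorithms, and confirm this for several problems. Theorem 1.2 determines the order of the degree it needs to match the maximum-degree test near criticality.

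Relative stability of polynomials was developed by Kane [8] and by Kabanets, Kane, and Lu [9]. Our versions are derived from Grebennikov's theorem [10], using the block device of Peres [11].

We do not treat the case $\Phi=1$, and the exact boundary is proved only for equal stars. The theorems bound degree, not running time. Indeed, the star of Theorem 1.2 is detected by computing the maximum degree.

## 2 Relative stability of polynomials

We encode graphs by signs. The null input $X$ is uniform. The planted input $Y$ is obtained by setting the coordinates in the independent random copy $I$ of $E(\Gamma)$ to $+1$.

Subtracting a small constant from $f$ makes it *nonvanishing* on the cube without changing $\{f>0\}$. Degree bounds are at least one, and $C$ denotes an absolute constant that may change. We write $x^i$ for $x$ with coordinate $i$ flipped. In the next three statements, $x\in\{\pm1\}^M$ and $i\in[M]$ are uniform and independent.

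**Theorem 2.1** ([10, Theorem 1.6]). *Let $\phi$ be a ratio of real polynomials of degree at most $D$, with nonvanishing denominator and $|\phi|\le1$ on the cube. Then $\mathbb E(\phi(x)-\phi(x^i))^2\le CD/\sqrt M$.*

**Lemma 2.2** (Coarse stability). *If $f$ is nonvanishing of degree at most $d$, then*

$$\Pr\big(f(x^i)/f(x)\notin[\tfrac12,2]\big)\le CdM^{-1/8}.$$

*Proof.* Assume $M\ge2$. Let $\mathbb E_A$ average over the coordinates in $A$. For $j\notin A$, put

$$\psi_{j,A}(x)=\frac{\mathbb E_A(f(x)-f(x^j))^2}{2\,\mathbb E_A(f(x)^2+f(x^j)^2)}\in[0,1].$$

Let $e_b$ be its mean over $x$, a uniform $b$-set $A$, and a uniform $j\notin A$. If $g$ is the restriction of $f$ with free coordinates $A\cup\{j\}$, then $\psi_{j,A}=\sum_{S\ni j}\hat g(S)^2/\mathbb Eg^2$. These ratios sum to at most $d$ over the free coordinates. Hence $e_b\le d/(b+1)$.

For $i\notin A\cup\{j\}$, the value $\psi_{j,A\cup\{i\}}(x)$ is a weighted mean of $\psi_{j,A}(x)$ and $\psi_{j,A}(x^i)$. Theorem 2.1 and Cauchy–Schwarz therefore give

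$$|e_{b+1}-e_b|\le C\sqrt d\,M^{-1/4}\qquad(b+1\le M/2).$$

Telescoping up to $b=\lfloor M^{1/8}\rfloor$ yields $e_0\le CdM^{-1/8}$. On the event in the lemma, $\psi_{i,\varnothing}\ge1/10$. Apply Markov's inequality. □

**Lemma 2.3** (Stability at the square-root scale). *For the same $f$ and $0<t\le1$,*

$$\Pr\big(|f(x^i)/f(x)-1|>t\big)\le Cd\,(t\sqrt M)^{-1/5}.$$

*Proof.* Let $g$ be a real polynomial of degree at most $d$ on $M'$ signs, and put $\omega=(1+\mathrm ig)/(1-\mathrm ig)$. The real and imaginary parts of $\omega^j$ satisfy Theorem 2.1 with $D=2jd$.

If $|z|=1$ and $|z-1|\ge\eta$, set $J=\lceil4/\eta\rceil$. Then $|\sum_{j=1}^Jz^j|\le J/2$, so $J^{-1}\sum_{j=1}^J|z^j-1|^2\ge1$. Taking $z=\omega(x^i)/\omega(x)$ gives

$$\Pr(|\omega(x^i)-\omega(x)|\ge\eta)\le Cd/(\eta\sqrt{M'})\qquad(0<\eta\le1).\tag{2.1}$$

We may assume $t\sqrt M\ge1$. Choose $L=\lfloor(t\sqrt M)^{8/5}\rfloor$ disjoint random blocks of size $M'=\lfloor M/L\rfloor$. Let $A$ be a random one of them, choose $i$ uniformly in $A$, and obtain $x'$ from $x$ by resampling $A$.

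Give each block two independent uniform assignments and a sign that selects one. This realizes $(x,x')$ as a random edge of an $L$-dimensional cube, on which $f$ has degree at most $d$. The pair $(x^i,x')$ has the same law. By Lemma 2.2, except with probability $CdL^{-1/8}$, the function $g=f/f(x')$ lies in $[1/2,2]$ at both $x$ and $x^i$.

In that case, a relative change exceeding $t$ forces $|\omega(x^i)-\omega(x)|\ge t/5$. Given $A$ and $x'$, the vector $x_A$ is uniform, so (2.1) applies. The total probability is at most $CdL^{-1/8}+Cd\sqrt{L/M}/t$, which has the stated order. □

**Lemma 2.4** (Replacing rows). *Let $X$ be a uniform $N\times\ell$ sign matrix. Let $\lambda$ be a law on rows with density at most $K$ relative to the uniform law $U$. Obtain $Y$ by replacing a uniform set of $h\ge1$ rows with independent samples from $\lambda$. For nonvanishing $f$ of degree at most $d$ and $0<t\le1$,*

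$$\Pr\big(|f(Y)/f(X)-1|>t\big)\le Cd\left(\frac ht\sqrt{\frac KN}\right)^{1/6}.$$

*Proof. Step 1: a cube version.* Let $J$ be a uniform $h$-subset of $[M]$. Let $y^\pm$ equal $\pm1$ on $J$ and share uniform signs elsewhere. For nonvanishing $g$ of degree at most $d$, we claim

$$\Pr\big(|g(y^+)/g(y^-)-1|>t\big)\le Cd\gamma^{1/6},\qquad\gamma=h/(t\sqrt M).\tag{2.2}$$

We may assume $\gamma$ is small. Put $L=\lceil t^{-2}\gamma^{-5/3}\rceil$, so that $Lh^2\le2M\gamma^{1/3}\le M/2$.

Modify the experiment by choosing $L$ disjoint random $h$-sets, giving each set one common fair sign, and letting $J$ be a random one of them. Lemma 2.3, applied to these $L$ signs, proves (2.2) for the modified law. Requiring the sign of $J$ to start at $-1$ costs a factor two.

Given $J$, both laws outside $J$ are exchangeable, so their total variation distance is that of the coordinate sums. Each sum consists of $M-Lh\ge M/2$ fair signs and an independent remainder. The two remainders have the same parity and mean absolute value at most $h\sqrt L$. Shifting the first part by $2j$ costs at most $C|j|/\sqrt M$ in total variation. The distance is thus at most $Ch\sqrt{L/M}\le C\gamma^{1/6}$, proving (2.2).

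*Step 2: active rows.* Write $U=\frac1K\cdot\frac{U+\lambda}2+(1-\frac1K)\lambda'$ for a probability law $\lambda'$. Declare the replaced rows active, and each other row active independently with probability $1/K$. Sample inactive rows from $\lambda'$. Give each active row a candidate from $U$, selected by the sign $-1$, and a candidate from $\lambda$, selected by $+1$.

Condition on the active set and all these samples. The replaced rows are uniform within the active set, so $(X,Y)$ is the pair $(y^-,y^+)$ of Step 1. The number $M$ of active rows is at least $N/(2K)$, except with probability $4K/N$. Apply (2.2); the exceptional probability is absorbed whenever the claimed bound is below one. □

## 3 Extrapolation to atypical rows

### 3.1 Univariate estimates

The *level* of a row $z\in\{\pm1\}^\ell$ is $\ell^{-1/2}\sum_jz_j$. By the de Moivre–Laplace theorem, a uniform row satisfies

$$\Pr(\text{level}=x)\asymp\ell^{-1/2}e^{-x^2/2}\tag{3.1}$$

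for attainable $x$ with $|x|\le\ell^{1/10}$.

The next lemma is classical. Its second part is a weighted Bernstein–Walsh inequality of the type studied in [12].

**Lemma 3.1.** *Let $p$ be a real univariate polynomial of degree at most $d$.*

*(i) Every closed unit interval $\mathcal I$ has a closed subinterval of length $1/(4d^2)$ on which $|p|\ge\frac12\max_{\mathcal I}|p|$.*

*(ii) If $|p(x)|\le e^{x^2/4}$ for $|x|\le2\sqrt d$, then $p(b)^2\le e^{\Psi_d(b^2/2)}$ for $b\ge2\sqrt d$.*

*Proof.* Part (i) follows from A. Markov's inequality $\max_{\mathcal I}|p'|\le2d^2\max_{\mathcal I}|p|$. For (ii), the entire function

$$\zeta^d\,p\big(\sqrt d(\zeta+\zeta^{-1})\big)\,e^{-d(1+\zeta^2)/2}$$

has modulus at most one on $|\zeta|=1$. Apply the maximum principle at $\zeta=e^{-\theta}$, where $b=2\sqrt d\cosh\theta$. □

### 3.2 The transfer inequality

**Proposition 3.2** (One batch of rows). *Fix $\epsilon,C_0>0$. Suppose*

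$$n/2\le\ell\le n,\quad N\ge\frac n{2\log n},\quad d\le C_0\log n,\quad|b|\le C_0\sqrt{\log n}.$$

*Let $\lambda$ be an exchangeable row law whose level lies in $[b,b+1]$ and takes each value with probability at most $e^{C_0\sqrt{\log n}}/\sqrt\ell$. Let $X,Y,h,f$ be as in Lemma 2.4. If*

$$h^2e^{\Psi_d(b^2/2)}\le n^{1-\epsilon},\tag{3.2}$$

*then $\Pr(f(X)f(Y)<0)\le n^{-c(\epsilon)}$ for all $n\ge n_0(\epsilon,C_0)$, where $c(\epsilon)>0$.*

*Proof.* Put $t_\beta=n^{\epsilon/4-1/2}\,h\,e^{\beta^2/4}$.

*Step 1: levels that the null supplies.* Consider an exchangeable law whose level distribution is that of $\lambda$ translated to $[\beta,\beta+1]$, with $|\beta|=O(\sqrt{\log n})$. By (3.1), its density is at most $n^{o(1)}e^{\beta^2/2}$. Let $Y'$ result from using this law for the new rows. Whenever $t_\beta\le1$, Lemma 2.4 gives

$$\Pr\big(|f(Y')/f(X)-1|>t_\beta\big)\le n^{-\epsilon/24+o(1)}.\tag{3.3}$$

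If $|b|\le2\sqrt d+1$, then (3.2) gives $t_b\le n^{-\epsilon/4+o(1)}$, and we are done. Otherwise, negating all signs if necessary, we may assume $b>2\sqrt d$. Since $\Psi_d(b^2/2)\ge2d$, we then have $t_\beta\le1$ for all $|\beta|\le2\sqrt d$.

*Step 2: lower the levels in groups.* Set

$$q=\lfloor\sqrt\ell/(8d^2)\rfloor,\qquad\eta=2q/\sqrt\ell,\qquad B=\lceil(b+2\sqrt d)/\eta\rceil,\qquad\beta_j=b-j\eta.$$

Then $\eta\le1/(4d^2)$, $B=n^{o(1)}$, and $Bq=o(\ell)$.

In each new row, independently choose $B$ disjoint uniform $q$-sets of positive entries. Group $g$ is the union of the $g$-th sets over these rows. For $u\in\{0,1\}^B$, let $Y(u)$ be $Y$ with every group having $u_g=1$ made negative. Define

$$F(u)=f(Y(u))/f(X)-1,\qquad P(u)=F(u)^2+1/n.$$

The polynomial $F$ has degree at most $d$. For fixed $u$ of weight $j$, the input $Y(u)$ is of the kind in Step 1, with $\beta=\beta_j$. So, except with probability $n^{-\epsilon/24+o(1)}$,

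$$P(0^{B-j}1^j)\le2t_{\beta_j}^2\qquad\text{whenever }|\beta_j|\le2\sqrt d.\tag{3.4}$$

*Step 3: pass from one string to a slice average.* There are too many strings $u$ for a union bound, so we compare partial sums. For $v\in\{0,1\}^{B-g}$, put

$$W_{g,i}(v)=\sum_{u\in\{0,1\}^g,\ |u|=i}P(u,v),\qquad v_{g,j}=0^{B-g-j}1^j.$$

We claim that, except with probability $n^{-1/20+o(1)}$,

$$W_{g,i}(1,v_{g+1,j})\le(1+1/B)\,W_{g,i}(v_{g,j+1})\tag{3.5}$$

for all $0\le i\le g<B$ and $0\le j<B-g$.

The two arguments in (3.5) are equal or differ by exchanging a zero and a one. In the latter case, condition on $X$, on the positions and levels of the new rows, and on the first $g$ groups. Then $W_{g,i}$ is a fixed positive polynomial, of degree at most $2d$, in the remaining entries of the new rows.

On the right of (3.5), these entries form, independently in each row, a uniform arrangement with prescribed numbers $(1/2+o(1))\ell$ of each sign. On the left, a uniform $q$-set of each sign has been flipped in every row.

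This pair of inputs is a random edge of a cube of dimension $L=\lfloor\sqrt\ell\rfloor$. To see this, choose $L$ disjoint random pairs of $q$-sets in each row. Let the $l$-th cube coordinate decide, in all rows at once, which member of pair $l$ is positive and which is negative. Arrange the remaining signs uniformly, which is possible because $Lq\le\ell/8$.

Lemma 2.3 with $t=1/B$ now bounds the failure probability of (3.5) by $n^{-1/20+o(1)}$. A union bound over at most $B^3$ inequalities proves the claim.

With empty sums equal to zero, we have

$$W_{g+1,i}(v_{g+1,j})=W_{g,i}(v_{g,j})+W_{g,i-1}(1,v_{g+1,j}).$$

Induction on $g$, using (3.5) and Pascal's identity, gives

$$W_{g,i}(v_{g,j})\le\binom gi(1+1/B)^iP(v_{0,i+j}).$$

At $g=B$, this says that the average of $P$ over strings of weight $i$ is at most $eP(0^{B-i}1^i)$.

*Step 4: extrapolate.* The average of $F$ over strings of weight $j$ equals $p(\beta_j)$ for a polynomial $p$ of degree at most $d$. This is Minsky–Papert symmetrization: a monomial of degree $l$ has average $\binom jl/\binom Bl$. In particular, $p(b)=f(Y)/f(X)-1$.

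Step 3 and (3.4) give $p(\beta_j)^2\le2e\,t_{\beta_j}^2$ whenever $|\beta_j|\le2\sqrt d$. In this range, $t_x$ varies by a factor $n^{o(1)}$ on each unit interval. Lemma 3.1(i) thus gives $|p(x)|\le n^{o(1)}t_x$ for all $|x|\le2\sqrt d$. By Lemma 3.1(ii) and (3.2),

$$p(b)^2\le n^{\epsilon/2-1+o(1)}h^2e^{\Psi_d(b^2/2)}\le n^{-\epsilon/2+o(1)}<1.$$

Hence $f(X)$ and $f(Y)$ have the same sign. □

## 4 The lower bound for star forests

We first remove the dependence created by disjoint leaf sets.

**Lemma 4.1** (Independent rows). *In a uniform $k\times\ell$ sign matrix, force row $i$ to be positive on $J_i$, where $J_1,\dots,J_k$ are uniform disjoint $\Delta$-sets. Suppose $k\Delta=o(\ell)$ and $k^2\Delta^4=o(\ell^3)$. Then the result is within $o(1)$ in total variation of a matrix of independent signs with mean $\alpha=\Delta/\ell$.*

*Proof.* In an intermediate model, each column independently selects at most one row, each with probability $\alpha$, and that entry is forced. A column then has density $1+\alpha\sum_ix_i\ge1/2$. In the independent model its density is $\prod_i(1+\alpha x_i)$. The $\chi^2$ divergence of the latter from the former is at most

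$$2\big[(1+\alpha^2)^k-1-k\alpha^2\big]\le2k^2\alpha^4=o(1/\ell).$$

So these two matrix laws are at distance $o(1)$.

Given their sizes $\Delta_i$, the forced sets of the intermediate model are uniform and disjoint. Since $\mathbb E\sum_i(\Delta_i-\Delta)^2\le k\Delta$, this sum is $o(\ell)$ with high probability. Fix such sizes. It suffices to compare each of the size vectors $(\Delta_i)$ and $(\Delta,\dots,\Delta)$ with their coordinatewise minimum.

Expose forced subsets of the minimum sizes. The remaining forced set $J$ has $s_i\le|\Delta_i-\Delta|$ entries in row $i$, placed among $(1-o(1))\ell$ unused columns. For an independent copy $J'$, the likelihood ratio for adding $J$ has second moment

$$\mathbb E\,2^{|J\cap J'|}=\mathbb E_J\sum_{S\subseteq J}\Pr(S\subseteq J')\le\prod_i(1+2s_i/\ell)^{s_i}=1+o(1).$$

Cauchy–Schwarz completes the comparison. □

*Proof of Theorem 1.1 when $\Phi<1$.* Put $N=\lfloor n/\log n\rfloor$ and $\ell=n-N$. Generate the planted copy by choosing a uniform $N$-set $R$, placing the centres uniformly in $R$, and placing the leaves uniformly outside it.

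Condition on $R$ and on all edges not crossing between $R$ and its complement. These edges have the same law under both hypotheses. What remains is an $N\times\ell$ sign matrix. Since $a<1/2$, Lemma 4.1 lets us replace its $k$ centre rows by independent rows of independent signs, with mean level $\mu=\Delta/\sqrt\ell$.

For an integer $b$, let $h_b$ count the centre rows with level in $[b,b+1)$. By Hoeffding's inequality, a level differs from $\mu$ by at least $x$ with probability at most $2e^{-x^2/2}$. So, with high probability, all levels are within $2\sqrt{\log n}$ of $\mu$, and $h_b\le(\log n)\mathbb Eh_b$ for every $b$.

For a nonempty batch, put $y=|b-\mu|/\sqrt{2\log n}$. Then $1\le h_b\le n^{a-y^2+o(1)}$, so $y\le\sqrt a+o(1)$ and

$$h_b^2e^{\Psi_d(b^2/2)}\le n^{\Phi+o(1)}.$$

Condition on the batch of every centre. The rows of a batch are independent with a common exchangeable law. Its level has $\Theta(\sqrt\ell)$ possible values, and consecutive probabilities have ratio $1+O(\sqrt{\log n/\ell})$. Each therefore has probability at most $e^{O(\sqrt{\log n})}/\sqrt\ell$.

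Insert the batches one at a time. Given the earlier batches, at least $N-k$ uniform rows remain, and the next batch has uniform positions among them. Proposition 3.2 applies with $\epsilon=(1-\Phi)/2$. There are $O(\sqrt{\log n})$ batches, so the sign of $f$ changes with probability $o(1)$, uniformly in $f$. □

## 5 A matching Hermite test

Let $Z_v(x)=(n-1)^{-1/2}\sum_{w\ne v}x_{vw}$. At most two vertices meet every edge of a given nonempty edge set. Hence, if $g_v$ depends only on the edges at $v$, Fourier expansion under $\mathbb Q$ gives

$$\mathrm{Var}\sum_vg_v\le2\sum_v\mathrm{Var}\,g_v,\qquad\sum_v\mathrm{Var}\,\mathbb E[f\mid Z_v]\le2\,\mathrm{Var}f.\tag{5.1}$$

Define the Hermite polynomials by $H_0=1$, $H_1(y)=y$, and $H_{i+1}=yH_i-iH_{i-1}$. We use the nonnegative degree-$2j$ polynomial $p_j(x)=H_j(x/\sqrt2)^2/j!$.

**Lemma 5.1.** *If $1\le j=O(\log n)$, then $\mathbb E_{\mathbb Q}\,p_j(Z_v)^2=O(\log^2n)$, and*

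$$p_j(x)\ge\frac{\exp(\frac12\Psi_{2j}(x^2/2))}{e\sqrt j}\qquad(x\ge2\sqrt{2j}).\tag{5.2}$$

*Proof.* Write $y=x/\sqrt2=2\sqrt j\cosh\theta$ and $\rho(t)=(y+\sqrt{y^2-4t})/2$. The function $\rho$ decreases and satisfies $\rho=y-t/\rho$. The recurrence therefore gives $\rho(i)\le H_{i+1}(y)/H_i(y)\le y$ for $0\le i<j$. Thus

$$\log H_j(y)\ge\int_0^j\log\rho(t)\,dt=\tfrac j2\big(\log j+2\theta+e^{-2\theta}\big).$$

Together with $j!\le e\sqrt j\,(j/e)^j$, this proves (5.2).

Cramér's inequality $H_j(y)^2\le2\,j!\,e^{y^2/2}$ gives $p_j(x)^2\le4e^{x^2/2}$. Integrating Hoeffding's tail bound, the event $|Z_v|\le\log n$ contributes $O(\log^2n)$ to the second moment. For $|x|>\log n$, we have $p_j(x)^2\le|x|^{4j}\le e^{x^2/4}$, and $\mathbb Ee^{Z_v^2/4}=O(1)$. □

**Lemma 5.2.** *In the setting of Theorem 1.1, let $1\le j=O(\log n)$. Suppose the sum of $p_j(Z_v(Y))$ over the centres is at least $2\sqrt n\log^2n$ with high probability. Then $\mathrm{Adv}(2j)\to1$.*

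*Proof.* Put $T=\sum_vp_j(Z_v)$. By (5.1), $\mathrm{Var}\,T(X)=O(n\log^2n)$. The centres contribute $O(k\log n)$ to $T(X)$ in expectation.

Planting changes at most one edge at a leaf $v$. By symmetry, the Fourier weight of $p_j(Z_v)$ on sets containing that edge is at most $2j\,\mathbb Ep_j(Z_v)^2/(n-1)$. The expected absolute change, summed over all leaves, is thus $O(k\Delta\,n^{-1/2}\log^{3/2}n)=o(\sqrt n)$.

It follows that the test $T>\mathbb E_{\mathbb Q}T+\sqrt n\log^2n$ has both errors tending to zero. □

*Proof of Theorem 1.1 when $\Phi>1$.* By continuity, choose $y$ and $0<u<(\sqrt r+y)^2$ with $2(a-y^2)+\Psi_\delta(u)>1$, where either $y=0$ or $0<y<\sqrt a$. Put $x=\sqrt{2u\log n}$, and let $2j$ be the largest even integer at most $\min\{d,x^2/4\}$. By (5.2), $p_j\ge n^{\Psi_\delta(u)/2-o(1)}$ on $[x,\infty)$.

Ignoring edges between centres changes their levels by $o(1)$ and makes those levels independent. If $y=0$, each exceeds $x+1$ with probability $1-o(1)$. If $y>0$, each does so with probability at least $n^{-y^2-o(1)}$, by (3.1).

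In either case, at least $n^{a-y^2-o(1)}$ centres have level at least $x$, with high probability. Their total contribution is at least $n^{1/2+\Omega(1)}$, so Lemma 5.2 applies. □

*Proof of Theorem 1.2(a).* For $u=2\delta\cosh^2\theta$, we have

$$u-\Psi_\delta(u)=\delta(\sinh2\theta-2\theta).\tag{5.3}$$

Thus $\Psi_\delta(1)<1$ for $\delta<1/2$. Theorem 1.1 with $a=0$ and $r=1$ gives the lower bound.

For the test, take $j=\lfloor\frac14\log n\rfloor$. With high probability the centre has level at least $\mu_0+s/2$. Since $1+2\theta+e^{-2\theta}\ge2+2\log\cosh\theta$, (5.2) bounds its contribution below by

$$\frac{e^{2j}}{e\sqrt j}\Big(1+\frac s{2\mu_0}\Big)^{2j}\ge\sqrt n\,e^{s\mu_0/10}.$$

Lemma 5.2 applies again. □

## 6 The degree required for separation

We prove Theorem 1.2(b). Put $\Lambda=\log(\mu_0/s)$, which tends to infinity. The mean level of the centre is $\mu=\mu_0+s+o(1)$.

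### 6.1 Failure of weak separation

Take $D=\lfloor c\mu_0^2\Lambda^2\rfloor$, with $c$ a small absolute constant.

*Step 1: reduce to one variable.* Averaging $f$ over vertex permutations preserves both means and increases neither variance. So assume that $f$ is symmetric, $\mathbb E_{\mathbb Q}f=0$, and both variances are at most one.

Let $\nu_0$ be the null law of $Z_1$, and $\nu_1$ its law when vertex 1 is the centre. Given that centre and $Z_1$, the planted graph has the null conditional law. Define

$$p(x)=\frac{\mathbb E_{\mathbb Q}[f\mid Z_1=x]}{1+|\mathbb E_{\mathbb P}f|},$$

a polynomial of degree at most $D$. Jensen's inequality and (5.1) give

$$\mathbb E_{\nu_0}p^2\le\frac2n,\qquad\mathbb E_{\nu_1}p^2\le1,\qquad\mathbb E_{\nu_1}p=\frac{\mathbb E_{\mathbb P}f}{1+|\mathbb E_{\mathbb P}f|}.$$

It suffices to prove that $\mathbb E_{\nu_1}|p|\to0$ uniformly.

*Step 2: pointwise bounds.* Both laws live on a lattice of spacing $2/\sqrt{n-1}$. By Lemma 3.1(i), the maximum of $p^2$ on a unit interval is at most $CD^2/\sqrt n$ times its lattice sum there. Apply (3.1) to each law, using a unit interval that extends toward its mean. For $q(t)=p(\mu+t)/(CD)$, we obtain

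$$\log|q(t)|\le t^2/4\qquad(|t|\le\sqrt D),$$

$$\log|q(t)|\le\frac{(\mu+t)^2-\mu_0^2}4\le-\frac{\mu_0|t|}8\qquad(-\mu_0\le t\le-3s).$$

Chebyshev's growth bound extends the first estimate to $\log|q(t)|\le D\log(3|t|/\sqrt D)$ for $|t|>\sqrt D$. In particular,

$$\int_{\mathbb R}t^{-2}\log^+|q(t)|\,dt\le C\sqrt D.$$

*Step 3: propagate the decay.* For nonreal $z$, every polynomial satisfies the Poisson inequality

$$\log|q(z)|\le\frac{|\operatorname{Im}z|}\pi\int_{\mathbb R}\frac{\log|q(t)|}{|t-z|^2}\,dt.$$

Let $|z|\le s$. The positive part of $\log|q|$ contributes at most $s^2$ from $|t|\le2s$, and at most $C|\operatorname{Im}z|\sqrt D$ from the rest of the line. On $[-\mu_0,-3s]$ we have $|t-z|\le\frac43|t|$, so this interval contributes at most

$$-\frac9{128\pi}|\operatorname{Im}z|\,\mu_0\log\frac{\mu_0}{3s}.$$

For small $c$ and large $n$, it follows that $\log|q(z)|\le s^2-|\operatorname{Im}z|\,\mu_0\Lambda/100$.

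For real $t$ with $|t|\le s/2$, average this bound over the circle of radius $s/2$ about $t$. Subharmonicity gives

$$\log|q(t)|\le s^2-\frac{s\mu_0\Lambda}{100\pi}\le-s\mu_0.$$

Thus $|p|\le CDe^{-s\mu_0}=o(1)$ on $[\mu-s/2,\mu+s/2]$. The complement has $\nu_1$-probability at most $4/s^2$. By Cauchy–Schwarz, $\mathbb E_{\nu_1}|p|\le o(1)+2/s\to0$. □

### 6.2 Strong separation

We use a product of sinc functions, a construction that goes back to Ingham [13]. Put $a_i=2^is/16$ for $i\ge0$, stopping at the first $a_i\ge\mu_0$. Set $m_i=\lceil20\mu_0a_i\rceil$ and

$$\varphi(t)=\prod_i\Big(\frac{\sin(t/a_i)}{t/a_i}\Big)^{2m_i}.$$

This even nonnegative entire function has exponential type $\tau=\sum_i2m_i/a_i\asymp\mu_0\Lambda$. Bernstein's inequality gives $|\varphi'|\le\tau$ on the real line, and $\varphi(0)=1$. Hence $\int\varphi\ge1/\tau$.

For $s/4\le t\le\mu_0$, choose $i$ with $4a_i\le t<8a_i$. Keeping only that factor gives

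$$\frac{\int_t^\infty\varphi}{\int\varphi}\le\tau t\,4^{-2m_i}\le e^{-4\mu_0t}.$$

Let $H(x)=\int_{-\infty}^{x-\mu_0-s/2}\varphi\big/\int\varphi$. This increasing function takes values in $[0,1]$ and satisfies

$$H(\mu_0+3s/4)\to1,\qquad H(x)\le n^{-8}+e^{\mu_0(x-\mu_0-s/4)}\quad(x\in\mathbb R).$$

Since $\mathbb E_{\mathbb Q}e^{\mu_0Z_v}\le n$, the sum $\sum_vH(Z_v(X)+1)$ has mean $o(1)$. By (5.1) and $H^2\le H$, it tends to zero in $L^2$. It dominates both $\sum_vH(Z_v(X))$ and the noncentre part of $\sum_vH(Z_v(Y))$. The centre's term tends to one in $L^2$. So $\sum_vH(Z_v)$ tends in $L^2$ to zero under $\mathbb Q$ and to one under $\mathbb P$.

Bernstein's inequality also gives $|H^{(D)}|\le\tau^D$. The Taylor polynomial of $H$ at zero of degree $D-1$ therefore has error at most $(e\tau|x|/D)^D$. Under both laws, $\|Z_v\|_{2D}\le\sqrt{2D}+3\mu_0$.

Taking $D=\lceil C\tau^2\rceil$ makes the $L^2$ error at each vertex at most $e^{-D}\le n^{-2}$. The sum of these Taylor polynomials strongly separates and has degree $O(D^*)$. □

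## 7 Arbitrary templates

We prove Theorem 1.3. Write $\sigma=\Sigma_d\ge1/n$ and $w_v=\deg_\Gamma(v)/\sqrt{dn}$.

### 7.1 Small patterns and random vertex sets

For a nonempty edge set $S$, fix a maximum matching. Let $\nu(S)$ be its size and $V_S$ its set of $2\nu(S)$ endpoints. Every edge of $S$ meets $V_S$.

**Lemma 7.1.** *For every $\nu\ge1$,*

$$\sum_{|S|\le d,\ \nu(S)=\nu}\Pr(S\subseteq I)^2\le(C^d\sigma^2)^\nu.$$

*Proof.* The two ends of a matching edge cannot have distinct unmatched neighbours, since that would give an augmenting path. Attaching the unmatched vertices to suitable ends therefore gives a spanning forest of $\nu$ stars in $S$, with leaf counts $t_1,\dots,t_\nu\ge1$.

Put $M_t=\sum_v\deg_\Gamma(v)^t$. The forest has at most $2d\le n/2$ vertices. Counting its embeddings in $\Gamma$, as in [1, Lemma 2.3], gives

$$\Pr(S\subseteq I)\le4^d\prod_jM_{t_j}\,n^{-t_j-1}.$$

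There are at most $\prod_jn^{t_j+1}/(t_j-1)!$ choices of the forest together with its matching. The set $S$ then consists of at most $d$ out of at most $4\nu d$ pairs, giving at most $(4e\nu)^d$ choices. The sum in the lemma is thus at most

$$(64e\nu)^d\left(\sum_{t=1}^d\frac{M_t^2}{n^{t+1}(t-1)!}\right)^\nu.$$

Since $w^t\le w+w^d$, we have $M_t\,n^{-(t+1)/2}\le2d^{t/2}\sigma$. The inner sum is at most $4de^d\sigma^2$, and $\nu^d\le2^{\nu d}$. □

Fix a nonvanishing multilinear $f$ of degree at most $d$, with partial derivatives $\partial_Sf$. Given $X$, call a vertex set $R$ *good* if

$$\sum_S(\partial_Sf(X))^2\le f(X)^2,$$

where $S$ ranges over the nonempty sets all of whose edges meet $R$. Subsets of good sets are good.

**Lemma 7.2.** *Let $1\le L\le n$ be an integer. A uniform $\lfloor n/L\rfloor$-set $R$, independent of $X$, is good except with probability $C^dL^{-1/20}$.*

*Proof.* Obtain $X'$ by resampling the edges that meet $R$, and put $t=L^{-1/4}$. Take $L$ disjoint random vertex sets of size $|R|$. Attach to each a bit that flips a uniformly random subset of the edges meeting it. Each edge depends on at most two bits, so $f$ has degree at most $2d$ in the bits. Lemma 2.3 gives

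$$\Pr(|f(X')/f(X)-1|>t)\le CdL^{-1/20}.$$

Except with probability $C^dL^{-1/20}$, the conditional probability of this event given $(X,R)$ is below $9^{-d}/4$. By the Bonami and Paley–Zygmund inequalities, every degree-$d$ polynomial $g$ satisfies $\Pr(g^2\ge\frac12\mathbb Eg^2)\ge9^{-d}/4$. Hence, outside the exceptional event, the variance $V$ of $f$ over the resampled edges is at most $2t^2f(X)^2$.

Given $R$ and the other edges, the derivative sum has mean at most $2^dV$, by Parseval. It exceeds $V/(2t^2)$ with probability at most $2^{d+1}t^2$. Combining the two estimates proves the lemma. □

### 7.2 Completion of the proof

*Upper bound on the advantage.* We may assume $\sigma\le C_1^{-d}$ for a large absolute $C_1$. Let $R$ contain each vertex independently with probability $\sqrt\sigma$. Given $X$, call a set $S$ with $1\le|S|\le d$ *safe* if $\Pr_R(R\cup V_S\text{ is good})\ge1/2$. Since $\Pr(V_S\subseteq R)=\sigma^{\nu(S)}$,

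$$\sum_{S\text{ safe}}\sigma^{\nu(S)}(\partial_Sf(X))^2\le2\,\mathbb E_R\Big[\mathbf 1_{R\text{ good}}\sum_{S:V_S\subseteq R}(\partial_Sf(X))^2\Big]\le2f(X)^2.\tag{7.1}$$

Let $V(I)$ be the set of endpoints of $I$. The set $R\cup V(I)$ is exchangeable and independent of $X$, with mean size at most $3\sqrt\sigma\,n$. Markov's inequality and Lemma 7.2, with $L=\lceil\sigma^{-1/4}\rceil$, show that it is good except with probability $C^d\sigma^{1/80}$. Consequently, except with twice this probability, every $S\subseteq I$ with $1\le|S|\le d$ is safe.

Taylor's formula gives $|f(Y)-f(X)|\le2^d\sum_{\varnothing\ne S\subseteq I}|\partial_Sf(X)|$. By Cauchy–Schwarz, (7.1), and Lemma 7.1,

$$\mathbb E_I\sum_{S\subseteq I,\ S\text{ safe}}\frac{|\partial_Sf(X)|}{|f(X)|}\le\Big(2\sum_{\nu\ge1}(C^d\sigma)^\nu\Big)^{1/2}\le C^d\sqrt\sigma.$$

By Markov's inequality, the sign of $f$ changes with probability at most $C^d\sigma^{1/80}$.

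*Lower bound on the advantage.* We may assume $\sigma\ge36$. If $m/n\ge\sqrt\sigma$, the edge count has total error at most $4/\sigma$, by Chebyshev's inequality.

Otherwise, put $z_v=(dn)^{-1/2}\sum_{u\ne v}X_{uv}$ and $T(X)=n^{-1/2}\sum_vz_v^d$. Khintchine's inequality gives $\|z_v\|_{2d}\le\sqrt2$, so $\mathrm{Var}\,T(X)\le2^{d+1}$ by (5.1).

Fix the embedding. Planting adds some $\xi_v\in[0,2w_v]$ to $z_v$. Except with probability $ne^{-\sqrt n/8}$, we have $\xi_v\ge w_v/2$ whenever $w_v\ge1$. This probability is $O(\sigma^{-1/2})$, because $\sigma\le e^{O(\log^2n)}$.

For $\xi\ge0$, considering the cases $\xi\ge4|z|$ and $\xi<4|z|$ shows that

$$(z+\xi)^d-z^d\ge(\xi/2)^d-2d\,\xi\,(5|z|)^{d-1}.$$

Also $n^{-1/2}\sum_vw_v\le2m/n\le2\sqrt\sigma$. Summing over $v$ gives

$$T(Y)-T(X)\ge4^{-d}(\sigma-3\sqrt\sigma)-\mathcal E\ge4^{-d}\sigma/2-\mathcal E,$$

where $\mathcal E\ge0$ has mean at most $C^d\sqrt\sigma$. By the Markov and Chebyshev inequalities, the test $T>\mathbb E_{\mathbb Q}T+4^{-d}\sigma/4$ has total error at most $C^d/\sqrt\sigma$. □

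## 8 Examples and interpretation of the boundary

### 8.1 The degree needed to match higher criticism

The function $\Phi$ is continuous and strictly increasing in $r$, with limits $2a$ at zero and $\infty$ at infinity. Let $r^*(a,\delta)$ be the solution of $\Phi=1$. The Ingster–Donoho–Jin boundary for $n^a$ shifted Gaussian coordinates is

$$r_0(a)=\begin{cases}(1-\sqrt a)^2,&0\le a\le1/4,\\ 1/2-a,&1/4\le a<1/2.\end{cases}$$

Replace $\Psi_\delta$ by the identity in the definition of $\Phi$, and take $r=r_0(a)$. The maximum is then one. It is attained only at $y=\min\{\sqrt{r_0},\sqrt a\}$, where $(\sqrt{r_0}+y)^2=\min\{1,2-4a\}$.

By (5.3), $\Psi_\delta(u)\le u$, with equality exactly when $u\le2\delta$. Therefore

$$r^*(a,\delta)\ge r_0(a),\qquad\text{with equality if and only if }\ \delta\ge\min\{1/2,\,1-2a\}.$$

### 8.2 Three different degrees for one star

For one star and $\delta<1/2$, the critical number of leaves is

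$$2\cosh\theta\,\sqrt{\delta\,n\log n},\qquad\text{where }1+2\theta+e^{-2\theta}=1/\delta.$$

At degree $\frac14\log n$, for example, it is about $2.30\sqrt{n\log n}$.

Now take the star of Theorem 1.2 with $s\sim(\log n)^{1/4}$. The Fourier coefficients of $d$-edge stars show that the squared norm of the degree-$d$ likelihood ratio is at least

$$\frac{\binom\Delta d^2}{n\binom{n-1}d}=n^{\delta(1+\log(2/\delta))-1+o(1)},\qquad d\sim\delta\log n.$$

This diverges already at degree $0.38\log n$. Threshold tests begin to succeed at degree $(\frac12+o(1))\log n$. Separation begins only at degree $\Theta(\log n\,(\log\log n)^2)$.

### 8.3 Limits of the general criterion

A star with $\lfloor n^{3/4}\rfloor$ leaves, detected at degree six in [1], has $\Sigma_3\asymp n^{1/4}$. Theorem 1.3 therefore detects it at degree three.

For the star of Theorem 1.2 and $d=\lfloor\frac12\log n\rfloor$, we have $\Sigma_d=n^{-(1-\log2)/2+o(1)}$, yet $\mathrm{Adv}(d)\to1$. Thus no bound $\mathrm{Adv}(d)\le e^{o(d)}\Sigma_d^{\,c}$ with fixed $c>0$ holds for all templates.
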